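\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\diag}{diag}

\title{An elementary proof of the MINRES bounds\\
for the JDSVD-V correction equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The JDSVD-V method of Huang and Jia is a Jacobi--Davidson type method for the
singular value decomposition. Its correction equation is projected against
approximate singular vectors of a cluster of singular values nearest a target.
Their main theorem bounds the MINRES residuals for this equation, for largest,
smallest and interior clusters, provided that a quantity quadratic in the subspace
errors is less than the distance from the target to the other singular values.
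Their proof constructs an approximate orthogonal similarity and then applies
eigenvalue perturbation theory. We show that both steps can be omitted. In each
case the spectrum is located by one norm estimate, which follows from the triangle
inequality, and a Chebyshev polynomial finishes the proof. All three bounds are
obtained with their original constants. The same argument weakens the accuracy
assumption, which for smallest and interior clusters no longer involves the norm
of the matrix.
\end{abstract}

\noindent\textbf{Key words.} singular value decomposition, Jacobi--Davidson method,
correction equation, MINRES, canonical angles

\smallskip
\noindent\textbf{AMS subject classifications.} 65F15, 65F10, 15A18

\section{Introduction}\label{sec:intro}

Consider a matrix $A\in\mathbb{R}^{M\times N}$, $M\geq N$, with singular value
decomposition (SVD)
\begin{equation}\label{svd}
A=U\Sigma V^T,\qquad
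\Sigma=\diag\{\sigma_1,\dots,\sigma_N\}\in\mathbb{R}^{M\times N},
\end{equation}
where $U$ and $V$ are orthogonal. We number the singular values by their distance
from a target $\tau\geq0$:
\begin{equation}\label{order}
|\sigma_1-\tau|\leq|\sigma_2-\tau|\leq\dots\leq|\sigma_N-\tau|.
\end{equation}
For a fixed $m$ with $1\leq m<N$, we call $\sigma_1,\dots,\sigma_m$ the
\emph{cluster} and $g=|\sigma_{m+1}-\tau|$ the \emph{gap}.

Hochstenbach's Jacobi--Davidson type method JDSVD \cite{hochstenbach} approximates
the singular triplet nearest $\tau$ from a pair of search subspaces, and enlarges
them by solving a symmetric correction equation. Most of the cost lies in these
solves, for which MINRES \cite{paige} is the natural method. In the variant
JDSVD-V, Huang and Jia \cite{huangjia} project approximations to all $m$ pairs of
singular vectors of the cluster out of the equation. Their main theorem
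\cite[Theorem~3.6]{huangjia} explains the resulting speedup. If $\varphi$ and
$\psi$ are the sines of the largest angles between the approximate and exact left
and right singular subspaces, and if
\begin{equation}\label{deltam}
\delta_m:=\|A\|(\varphi+\psi)^2<g,
\end{equation}
then MINRES obeys bounds that are governed by $g-\delta_m$, however close the
cluster is to $\tau$.

The core of the proof in \cite{huangjia} is a comparison of two whole spectra.
The SVDs of two auxiliary matrices are used to construct an orthogonal
transformation that brings the exactly projected matrix within $\delta_m$ of the
actual one \cite[Theorem~3.5]{huangjia}. Weyl's theorem then matches their
eigenvalues, and MINRES bounds for one and for two intervals are applied. Huang's
recent analysis for the Hermitian eigenproblem
\cite[Theorems~3.3--3.4]{huang} takes the same route. Related questions have been
studied by Argentati, Knyazev, Paige and Panayotov \cite{argentati}, who bound the
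changes in Ritz values near an invariant subspace by squared sines, and by Kahl
and Rittich \cite{kahl}, who treat inexact deflation of positive definite systems.

In this paper we prove the theorem without comparing spectra. We begin, as do
\cite{argentati,huang,huangjia}, by splitting the projected matrix into a cosine
part and a sine part. Our observation is that the cosine factors need not be
replaced by orthogonal matrices. Each of the three MINRES bounds depends on just
one nontrivial estimate, for a largest or a smallest singular value, and this can
be read off the splitting as it stands. For an interior cluster, leaving the
factors nonorthogonal creates an extra error proportional to $\tau$. It does no
harm, because an interior target satisfies $\tau+g\leq\|A\|$. We thus recover the
full theorem, and find that $\|A\|$ in \eqref{deltam} may be replaced by
$\min\{\|A\|,\tau+g\}$. The outer iteration of JDSVD-V is not studied here.

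Section~\ref{sec:equation} describes the correction equation and recalls the
textbook facts that we use. Section~\ref{sec:analysis} contains the three
estimates and the convergence theorem, and section~\ref{sec:concl} sums up.

All norms are $2$-norms, and arithmetic is exact. For a square or tall matrix $X$
we write $\sigma_{\min}(X)=\min_{\|z\|=1}\|Xz\|$. The largest and $(m+1)$th largest
singular values of $A$ are $\sigma_{\max}$ and $\sigma_{\max,m+1}$; the smallest
and $(m+1)$th smallest are $\sigma_{\min}$ and $\sigma_{\min,m+1}$. The set $\Pi_j$
consists of the polynomials $p$ of degree at most $j$ with $p(0)=1$. A factor with
exponent zero is read as $1$.

\section{The correction equation of JDSVD-V}\label{sec:equation}

Let $U_m$ and $V_m$ consist of the first $m$ columns of $U$ and $V$, and let
$\widetilde U_m\in\mathbb{R}^{M\times m}$ and
$\widetilde V_m\in\mathbb{R}^{N\times m}$ have orthonormal columns. Complete the
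latter to orthogonal matrices $[\widetilde U_m,\widetilde P]$ and
$[\widetilde V_m,\widetilde Q]$. The subspace errors are
\begin{equation}\label{sines}
\varphi=\|U_m^T\widetilde P\|,\qquad \psi=\|V_m^T\widetilde Q\|;
\end{equation}
in \cite{huangjia} they are written $\|\sin\Phi_m\|$ and $\|\sin\Psi_m\|$.

For a square or tall matrix $X$ put
\[
K(X)=\begin{bmatrix}-\tau I&X\\X^T&-\tau I\end{bmatrix}.
\]
The eigenvalues of $K(X)$ are the numbers
\begin{equation}\label{eigs}
\pm\mu-\tau\quad(\mu\text{ a singular value of }X),
\qquad\text{and also $-\tau$ if $X$ is not square};
\end{equation}
see \cite[section~8.6]{golub}. With $W=\diag\{\widetilde P,\widetilde Q\}$, the
correction equation \cite[(3.7)]{huangjia} is
\begin{equation}\label{correction}
\widetilde Bw=-r_1,\qquad \widetilde B=WW^TK(A)WW^T,
\end{equation}
where $w$ and $r_1\neq0$ lie in the range of $W$. In JDSVD-V the columns of
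$\widetilde U_m$ and $\widetilde V_m$ are Ritz vectors and $r_1$ is the residual of
a Ritz triplet, but we shall not need this.

As in \cite{huangjia}, MINRES is started from zero, so its $j$th residual satisfies
$\|r_{\mathrm{in},j}\|=\min_{p\in\Pi_j}\|p(\widetilde B)r_1\|$. Set
\[
C=\widetilde P^TA\widetilde Q\in\mathbb{R}^{(M-m)\times(N-m)},
\qquad\text{so that}\qquad \|C\|\leq\sigma_{\max}.
\]
Since $\widetilde BW=WK(C)$ and $r_1=WW^Tr_1$, we have
$p(\widetilde B)r_1=Wp(K(C))W^Tr_1$. As $K(C)$ is symmetric, every $p\in\Pi_j$ gives
\begin{equation}\label{minres}
\frac{\|r_{\mathrm{in},j}\|}{\|r_1\|}\leq
\max\{|p(\lambda)|:\lambda\text{ is an eigenvalue of }K(C)\}.
\end{equation}

We shall build $p$ from the classical Chebyshev estimate
\cite[Chapter~3]{greenbaum}: for $0<\alpha\leq\beta$ and $n\geq0$ there is
$q_n\in\Pi_n$ with
\begin{equation}\label{cheb}
|q_n(x)|\leq2\rho^n\quad\text{on }[\alpha,\beta],\qquad
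\rho=1-\frac{2}{1+\sqrt{\beta/\alpha}}.
\end{equation}
For $\alpha<\beta$ one divides the Chebyshev polynomial
$T_n\bigl(\frac{\beta+\alpha-2x}{\beta-\alpha}\bigr)$ by its value
$(\rho^n+\rho^{-n})/2$ at $x=0$; for $\alpha=\beta$ one takes $(1-x/\alpha)^n$.

\section{Convergence analysis of MINRES}\label{sec:analysis}

We distinguish largest, smallest and interior clusters by the position of the
target:
\begin{itemize}
\item[(i)] $\tau>(\sigma_{\max}+\sigma_{\max,m+1})/2$;
\item[(ii)] $\tau<(\sigma_{\min}+\sigma_{\min,m+1})/2$;
\item[(iii)] $(\sigma_{\min}+\sigma_{\min,m+1})/2\leq\tau\leq
(\sigma_{\max}+\sigma_{\max,m+1})/2$.
\end{itemize}
In case (i), the singular values above $\sigma_{\max,m+1}$ are closer to $\tau$
than it is, and those below it are farther away. Case (ii) is the mirror image. In
case (iii), each of the intervals $[0,2\tau]$ and
$[2\tau-\sigma_{\max},\sigma_{\max}]$ is centered at $\tau$ and contains at least
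$m+1$ singular values, so its radius is at least $g$. Hence
\begin{alignat}{3}
&\text{in case (i):}\quad&&g=\tau-\sigma_{\max,m+1},\qquad
 &&\max\nolimits_{i>m}\sigma_i=\sigma_{\max,m+1};\label{pos1}\\
&\text{in case (ii):}\quad&&g=\sigma_{\min,m+1}-\tau,\qquad
 &&\min\nolimits_{i>m}\sigma_i=\sigma_{\min,m+1};\label{pos2}\\
&\text{in case (iii):}\quad&&g\leq\tau,\qquad
 &&\tau+g\leq\|A\|.\label{pos3}
\end{alignat}

\subsection{Three norm estimates}

Define
\begin{equation}\label{eps}
\eta=\max\{\varphi,\psi\},\qquad \omega=\min\{\|A\|,\tau+g\},\qquad
\varepsilon=\omega(\eta^2+\varphi\psi).
\end{equation}
Since $\eta^2+\varphi\psi\leq(\varphi+\psi)^2$, we have $\varepsilon\leq\delta_m$.
Our tool is the triangle inequality, in the form
\begin{equation}\label{triangle}
\sigma_{\min}(XYZ+R)\geq\sigma_{\min}(X)\,\sigma_{\min}(Y)\,\sigma_{\min}(Z)-\|R\|
\end{equation}
for square or tall $X,Y,Z$. To see it, apply $XYZ+R$ to a unit vector.

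\begin{theorem}\label{thm:norms}
In cases {\rm(i)}, {\rm(ii)} and {\rm(iii)}, respectively,
\[
\|C\|\leq\sigma_{\max,m+1}+\varepsilon,\qquad
\sigma_{\min}(C)\geq\sigma_{\min,m+1}-\varepsilon,\qquad
\sigma_{\min}(K(C))\geq g-\varepsilon.
\]
\end{theorem}

\begin{proof}
Separate the first $m$ rows in
\[
U^T\widetilde P=\begin{bmatrix}E_0\\E\end{bmatrix},\qquad
V^T\widetilde Q=\begin{bmatrix}F_0\\F\end{bmatrix},\qquad
\Sigma=\begin{bmatrix}\Sigma_m&\\&\Sigma'\end{bmatrix},
\]
where $\Sigma_m=\diag\{\sigma_1,\dots,\sigma_m\}$. Then $\|E_0\|=\varphi$ and
$\|F_0\|=\psi$ by \eqref{sines}, and $\|\Sigma_m\|\leq\omega$ by \eqref{order}. The
matrices $E$ and $F$ are square, with $E^TE=I-E_0^TE_0$ and $F^TF=I-F_0^TF_0$. So
they and their transposes have all singular values in $[\sqrt{1-\eta^2},1]$.
By \eqref{svd},
\begin{equation}\label{split}
C=E^T\Sigma'F+R,\qquad R=E_0^T\Sigma_mF_0,\qquad \|R\|\leq\omega\varphi\psi.
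\end{equation}

(i) By \eqref{pos1}, $\|C\|\leq\|\Sigma'\|+\|R\|\leq\sigma_{\max,m+1}+\varepsilon$.

(ii) By \eqref{pos2}, $\sigma_{\min}(\Sigma')=\sigma_{\min,m+1}=\omega$. Thus
\eqref{triangle} gives
\[
\sigma_{\min}(C)\geq(1-\eta^2)\omega-\omega\varphi\psi
=\sigma_{\min,m+1}-\varepsilon.
\]

(iii) With $G=\diag\{E,F\}$, the splitting \eqref{split} becomes
\[
K(C)=G^TK(\Sigma')G
-\tau\begin{bmatrix}E_0^TE_0&\\&F_0^TF_0\end{bmatrix}
+\begin{bmatrix}&R\\R^T&\end{bmatrix}.
\]
By \eqref{pos3} we have $\tau\geq g$ and $\omega=\tau+g$. The numbers
$\pm\sigma_i-\tau$ with $i>m$, and $-\tau$, therefore have modulus at least $g$.
So $\sigma_{\min}(K(\Sigma'))\geq g$ by \eqref{eigs}, and \eqref{triangle} gives
\[
\sigma_{\min}(K(C))\geq(1-\eta^2)g-\tau\eta^2-\omega\varphi\psi
=g-\varepsilon.\qedhere
\]
\end{proof}

\subsection{The residual bounds}

The next theorem contains \cite[Theorem~3.6]{huangjia} as the case
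$\delta=\delta_m$. Part (ii) of that result assumes $\sigma_{\min}\leq\tau$, and
$\tau$ is not a singular value anywhere in \cite{huangjia}, so the requirement
$\tau>0$ below is met there.

\begin{theorem}\label{thm:main}
Let $\varepsilon\leq\delta<g$, with $\varepsilon$ as in \eqref{eps}. In particular,
one may take $\delta=\delta_m$ whenever \eqref{deltam} holds. Then for $j\geq1$ the
residuals of MINRES for \eqref{correction}, started from zero, satisfy the
following bounds.

In case {\rm(i)},
\begin{equation}\label{bound1}
\frac{\|r_{\mathrm{in},j}\|}{\|r_1\|}\leq
2\left(1-\frac{2}{1+\sqrt{(\tau+\sigma_{\max,m+1}+\delta)/
(\tau-\sigma_{\max,m+1}-\delta)}}\right)^{j}.
\end{equation}

In case {\rm(ii)}, with $j_o=\min\{1,M-N\}$ and with $\tau>0$ if $M>N$,
\begin{equation}\label{bound2}
\frac{\|r_{\mathrm{in},j}\|}{\|r_1\|}\leq
2\left(\frac{\sigma_{\max}+\delta}{\tau}\right)^{j_o}
\left(1-\frac{2}{1+\sqrt{\frac{(\sigma_{\max}+\delta)^2-\tau^2}
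{(\sigma_{\min,m+1}-\delta)^2-\tau^2}}}\right)^{\lfloor(j-j_o)/2\rfloor}.
\end{equation}

In case {\rm(iii)},
\begin{equation}\label{bound3}
\frac{\|r_{\mathrm{in},j}\|}{\|r_1\|}\leq
2\left(1-\frac{2}{1+(\sigma_{\max}+\tau+\delta)/
(|\sigma_{m+1}-\tau|-\delta)}\right)^{\lfloor j/2\rfloor}.
\end{equation}
\end{theorem}

\begin{proof}
Let $\lambda$ be an eigenvalue of $K(C)$. In each case we locate $\lambda$ by
\eqref{eigs}, Theorem~\ref{thm:norms} and $\|C\|\leq\sigma_{\max}$, and insert a
polynomial $p\in\Pi_j$ into \eqref{minres}. Here $q_n$ is the polynomial
\eqref{cheb} for the interval displayed, whose left endpoint is positive because
$\delta<g$.

(i) We have
\[
-\lambda\in[\tau-\sigma_{\max,m+1}-\delta,\ \tau+\sigma_{\max,m+1}+\delta],
\]
and $p(\lambda)=q_j(-\lambda)$ gives \eqref{bound1}.

(ii) Take
\[
p(\lambda)=\Bigl(\frac{\lambda+\tau}{\tau}\Bigr)^{j_o}
q_{\lfloor(j-j_o)/2\rfloor}\bigl((\lambda+\tau)^2-\tau^2\bigr).
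\]
If $M>N$, then $p$ vanishes at the eigenvalue $-\tau$. For all remaining
eigenvalues, $|\lambda+\tau|$ is a singular value of $C$. Hence
$|\lambda+\tau|\leq\sigma_{\max}+\delta$ and
\[
(\lambda+\tau)^2-\tau^2\in
[(\sigma_{\min,m+1}-\delta)^2-\tau^2,\ (\sigma_{\max}+\delta)^2-\tau^2],
\]
which gives \eqref{bound2}.

(iii) We have
\[
\lambda^2\in[(g-\delta)^2,\ (\sigma_{\max}+\tau+\delta)^2],
\]
and $p(\lambda)=q_{\lfloor j/2\rfloor}(\lambda^2)$ gives \eqref{bound3}.
\end{proof}

\begin{remark}
The polynomials in this last step are not new. A quadratic substitution is the
usual way to treat two intervals of equal length \cite[Chapter~3]{greenbaum}, and
the factor that removes the eigenvalue $-\tau$ is taken from \cite{huangjia}. The
simplification lies in Theorem~\ref{thm:norms}.
\end{remark}

\begin{remark}
The choice $\delta=\varepsilon$ asks less of the subspaces than \eqref{deltam}
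does. Suppose that $\varphi=\psi=\eta$ in case (ii) or (iii). Then \eqref{deltam}
reads $4\eta^2<g/\|A\|$, whereas $\varepsilon<g$ reads $2\eta^2<g/(\tau+g)$. For
example, in case (ii) with $0<\tau\leq\sigma_{\min,m+1}/2$, any $\eta<1/2$ is
admissible, however large $\|A\|$ may be.
\end{remark}

\begin{remark}
The approximate similarity \cite[Theorem~3.5]{huangjia} was not needed above, but
it too follows from \eqref{split}. Write $s_i(\cdot)$ for the $i$th largest
singular value. The min--max principle gives the standard inequalities
$|s_i(X+R)-s_i(X)|\leq\|R\|$ and, for square $E$ and $F$,
\[
\sigma_{\min}(E)\,\sigma_{\min}(F)\,s_i(X)\leq s_i(E^TXF)\leq\|E\|\,\|F\|\,s_i(X);
\]
see \cite[section~3.3]{horn}. Hence
$|s_i(C)-s_i(\Sigma')|\leq\|A\|(\eta^2+\varphi\psi)$ for all $i$. Choose orthogonal
$Z_1,Z_2$ such that $Z_1^T\Sigma'Z_2$ has the singular vectors of $C$, in the same
order. Then $Z=\diag\{Z_1,Z_2\}$ satisfies
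\[
\|K(C)-Z^TK(\Sigma')Z\|=\|C-Z_1^T\Sigma'Z_2\|
=\max_i|s_i(C)-s_i(\Sigma')|\leq\delta_m.
\]
\end{remark}

\section{Conclusions}\label{sec:concl}

The MINRES bounds of Huang and Jia follow from one splitting of the projected
matrix, the triangle inequality and the Chebyshev estimate on an interval. Neither
an orthogonal similarity nor an eigenvalue perturbation theorem is required. The
proof also shows that $\delta_m$ may be replaced, in the accuracy assumption and in
the bounds, by the quantity $\varepsilon\leq\delta_m$ of \eqref{eps}. For smallest
and interior clusters the accuracy required of the subspaces then depends only on
the relative gap $g/(\tau+g)$.

\end{document}
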